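# An exact algorithm of optimal cost for the square-root Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the square-root Lasso can be minimised exactly, in Hilbert spaces of finite or infinite dimension, with a number of applications of the operator and its adjoint that is bounded independently of the data. The operator need only be bounded and the residual may vanish. The cost is governed by the largest number of coefficients that can survive one thresholding step, and is always $O(1+\|A\|^2/\mu^2)$, where $\mu$ is the regularisation parameter. We prove a lower bound of the same form in every neighbourhood of every injective operator, and determine the optimal cost for each degree of smoothing. The algorithm also adapts to the data: for compact operators its cost is bounded by the number of nearly active variables plus an effective rank. We extend the method to the group square-root Lasso.

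## 1. Introduction

Let $A$ be a bounded linear operator from a separable real Hilbert space $\mathcal F$ into a real Hilbert space $\mathcal G$, and suppose that an object $f$ is to be recovered from noisy data $g\approx Af$. If $f$ is expected to have few non-zero coefficients $f_\gamma=(f,\varphi_\gamma)$ in an orthonormal basis $\{\varphi_\gamma\}_{\gamma\in\Gamma}$, one may estimate it by minimising

$$\Phi_\mu(f)=\|Af-g\|+\mu\sum_{\gamma\in\Gamma}w_\gamma|f_\gamma|,\qquad \mu>0,\quad w_\gamma\ge1. \tag{1}$$

This is the square-root Lasso of Belloni, Chernozhukov and Wang [1]. Unlike in the Lasso, studied for inverse problems in [10], the residual is not squared, so the minimisers scale with the data.

Boccacci, De Mol and Loris [2] minimise (1) by SQRT-ISTA, a soft-thresholding iteration whose threshold is proportional to the current residual. They avoid the hypotheses of compressed sensing, which generally fail in imaging. However, their convergence theorem is finite-dimensional, and their $1/k$ rate deteriorates as the residual decreases. If the residual tends to zero, the limit need not be a minimiser. Their work thus leaves a basic question: what does it cost to minimise (1) for an arbitrary bounded operator and arbitrary data?

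We define the *cost* of an algorithm as the number of times it applies $A$ or $A^*$ to a vector. As is usual in information-based complexity [22], computations with vectors already obtained are exact and are not counted. Let $a_\gamma=A\varphi_\gamma$ denote the columns of $A$, and put

$$N_A(t)=\max_{\|y\|\le1}\#\{\gamma:\ |(a_\gamma,y)|>t\}\ \le\ \frac{\|A\|^2}{t^2}. \tag{2}$$

The inequality follows from $\sum_\gamma(a_\gamma,y)^2=\|A^*y\|^2$, a familiar way of counting active variables [21]. The number $N_A(\mu)$ is the largest support size, over all data, of the *first* SQRT-ISTA iterate started from zero with unit weights.

We show that this number governs the cost of the whole problem. A deterministic algorithm, given no information about $A$, returns an exact minimiser and a certificate of optimality at a cost of at most

$$C\,\bigl(1+N_A(\mu/2)\bigr). \tag{3}$$

Here and below, $C$ denotes an absolute constant. The bound does not involve the dimension, the noise level, the residual, the smallest non-zero coefficient or any condition number. Conversely, in any neighbourhood of an injective $A$, every algorithm needs at least $N_A(\mu)-1$ applications for some data and weights. On the class $\|A\|\le L$ the optimal cost is of order $L^2/\mu^2$. A deterministic algorithm already needs this many applications to reach relative accuracy $(\mu/L)^3$.

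Most earlier bounds concern approximation to accuracy $\varepsilon$. Primal-dual splitting takes $O(1/\varepsilon)$ iterations [6]. For matrices, minimising the residual over an $\ell^1$ ball is a game that Karmarkar, O'Carroll and Sidford [16] solve with $\varepsilon^{-2/3}$ products, up to logarithmic factors in the dimensions and in $1/\varepsilon$. For the squared residual, Ouyang [23] obtains $O(\varepsilon^{-1/3})$. Reweighted least squares converges linearly under the null-space property [20]. Working-set methods [15, 19] are efficient in practice, and Cheng and Wong [7] bound the size of their working sets in terms of the sparsity and $\varepsilon$. All these bounds diverge as $\varepsilon\to0$.

Among exact methods, homotopy can take exponentially many steps [18]. The oracle bounds for exact linear programming in [9] depend on the dimension and on a condition number. The closest precursor we know is Clarkson's observation [8] that adding *all* violated constraints captures an essential constraint in each round. Combined with (2), it gives a bound quadratic in $N_A(\mu/2)$, hence of order $\|A\|^4/\mu^4$. To our knowledge, no linear bound was known.

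Our construction draws on several older ideas. It stabilises constraint generation, as level methods do [17]. It counts steps by comparison with a penalised optimum, as in mistake bounds for the perceptron [5, 13]. Charging each computed column to a changing regulariser also occurs in [23]. The adaptive version uses a penalised form of the inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [25], together with Shor's space dilation [24].

Section 2 derives the algorithm, bounds its cost and proves the lower bounds. Section 3 treats groups of variables, and Section 4 discusses the scope of the results.

## 2. An exact algorithm for the square-root Lasso

### 2.1. Derivation of the algorithm

We take $w_\gamma=1$ unless stated otherwise. The general case follows by replacing $a_\gamma$ with $a_\gamma/w_\gamma$, which needs no additional applications and does not increase $N_A$.

For $W\subset\Gamma$, let

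$$K_W=\{y\in\mathcal G:\ \|y\|\le1,\ |(a_\gamma,y)|\le\mu\ \text{ for all }\gamma\in W\},\qquad K=K_\Gamma. \tag{4}$$

The dual problem is to maximise $(g,y)$ over $K$. We fix any solution $y_*$, which exists by weak compactness. The following facts are standard.

**Lemma 1.** *If $f$ is supported in $W$ and $y\in K_W$, then $(g,y)\le\Phi_\mu(f)$. If $W$ is finite, then $\Phi_\mu$ has a minimiser $f_W$ among vectors supported in $W$, and $\Phi_\mu(f_W)=\max_{y\in K_W}(g,y)$.*

*Proof:* The first assertion follows from

$$\Phi_\mu(f)-(g,y)=\bigl[\|g-Af\|-(g-Af,y)\bigr]+\sum_\gamma\bigl[\mu|f_\gamma|-(a_\gamma,y)f_\gamma\bigr]. \tag{5}$$

For finite $W$, the minimiser exists by coercivity. Its subdifferential optimality condition provides a $y\in K_W$ for which every bracket in (5) vanishes. ∎

It therefore suffices to find a finite set $W$ and a point $y\in K$ with $(g,y)=\Phi_\mu(f_W)$. Instead of maximising over all of $K_W$, we confine the dual iterate to a slowly rising sublevel set of a convex potential. The potential is increased whenever a violated constraint is found.

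Fix $n>0$ and $\delta>0$. The state consists of a finite set $W_k$, a convex potential $h_k:\mathcal G\to[0,\infty)$ and a lower bound $\ell_k$ on the minimum. Initially $W_0=\emptyset$, $h_0(y)=n\|y\|^2$ and $\ell_0=0$. Step $k\ge1$ is as follows; any part of the state that is not updated is carried over.

1. Compute
$$y_k\in\arg\max\{(g,y):\ y\in K_{W_{k-1}},\ h_{k-1}(y)\le k\delta\}. \tag{6}$$
If there is no admissible point, go to 3.
2. Compute $A^*y_k$.
   - If $y_k\in K$, set $\ell_k=\max\{\ell_{k-1},(g,y_k)\}$.
   - Otherwise, choose any $\gamma$ with $|(a_\gamma,y_k)|>\mu$, compute $a_\gamma$, and set $W_k=W_{k-1}\cup\{\gamma\}$. Update the potential with the *cut* $b=\pm a_\gamma$, signed so that $(b,y_k)>\mu$.
3. If $\Phi_\mu(f_{W_k})=\ell_k$, stop and return $f_{W_k}$.

Each step costs at most two applications, and no index is selected twice. Since $\ell_k$ is the value of $(g,\cdot)$ at a point of $K$, Lemma 1 certifies that the output is a global minimiser. The search in item 2 is finite: one scans the coefficients of $A^*y_k$ until the squared norm of the remainder is at most $\mu^2$.

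We require the update $h\mapsto h^+$ by a cut $b$ to satisfy $h^+\ge h$ and

$$h\Bigl(\frac{y'+y''}2\Bigr)\le\frac{h(y')+h^+(y'')}2-\delta\qquad\text{for all }y',y''\text{ with }(b,y')\ge\mu. \tag{7}$$

Two potentials with these properties are constructed below.

### 2.2. Termination properties

The first proposition explains why the scheme terminates exactly.

**Proposition 1.** *Suppose that the updates satisfy $h^+\ge h$ and (7). At every step reached by the scheme,*

$$y\in K_{W_k},\quad h_k(y)\le k\delta\quad\Longrightarrow\quad(g,y)\le\ell_k. \tag{8}$$

*If $h_k(y_*)<k\delta$, the scheme stops at step $k$.*

*Proof:* For $k=0$, the hypothesis of (8) forces $y=0$. Assume (8) for $k-1$, and let $y$ satisfy its hypothesis for $k$. Then $y$ is admissible in (6), so $(g,y)\le(g,y_k)$. If $y_k\in K$, this proves (8).

Otherwise, put $\bar y=(y_k+y)/2\in K_{W_{k-1}}$. By (7), $h_{k-1}(\bar y)\le(k-1)\delta$. Hence $(g,y)\le(g,\bar y)\le\ell_{k-1}=\ell_k$, which completes the induction.

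Now suppose that $h_k(y_*)<k\delta$, and let $\hat y$ maximise $(g,\cdot)$ over $K_{W_k}$. For small $\theta>0$, convexity shows that $(1-\theta)y_*+\theta\hat y$ satisfies the hypothesis of (8). Thus

$$(1-\theta)(g,y_*)+\theta\,\Phi_\mu(f_{W_k})\le\ell_k.$$

Since $(g,y_*)\ge\ell_k$, we get $\Phi_\mu(f_{W_k})\le\ell_k$. Lemma 1 gives equality. ∎

We next need potentials that stay small at $y_*$. For a positive operator $\Sigma$, write $\|x\|_\Sigma=(\Sigma x,x)^{1/2}$. Given $\nu>0$ and a positive semidefinite operator $Q$ of finite rank on $\mathcal G$, define

$$s(\nu,Q)=\#\bigl\{\gamma:\ |(a_\gamma,y_*)|+\nu^{-1/2}\|a_\gamma\|_{(I+Q)^{-1}}>\mu\bigr\}. \tag{9}$$

This counts the column constraints that are violated somewhere on the ellipsoid $\nu\|y-y_*\|_{I+Q}^2\le1$. They correspond to the variables that a screening rule [11, 12] would retain if it could use this ellipsoid, centred at the unknown dual solution.

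**Proposition 2.** *After cuts $b_1,\dots,b_m$, let the potential be*

$$h(y)=n\|y\|^2+\sum_{i=1}^m\Bigl(1+\sqrt n\,\frac{(b_i,y)-\mu}{\|b_i\|}\Bigr)_+. \tag{10}$$

*Then (7) holds with $\delta=1/4$, and the scheme stops within $4(n+s(n,0))+1$ steps.*

*Proof:* Put $r=\sqrt n\,\|y'-y''\|/2$. The quadratic term gives

$$h\Bigl(\frac{y'+y''}2\Bigr)\le\frac{h(y')+h(y'')}2-r^2.$$

If $(b,y')\ge\mu$, the Cauchy–Schwarz inequality gives $h^+(y'')-h(y'')\ge1-2r$. Now (7) follows from $r^2+(1-2r)/2\ge1/4$.

At $y_*$, each term of the sum in (10) is at most $1$, and it vanishes unless its index is counted in $s(n,0)$. Hence $h_k(y_*)\le n+s(n,0)$ for all $k$, and Proposition 1 applies. ∎

If $\|A\|\le L$, the choice $n=4L^2/\mu^2$ gives $s(n,0)\le N_A(\mu/2)\le n$. The scheme then stops within $32L^2/\mu^2+1$ steps. The next lemma removes the operator norm from this bound.

**Lemma 2.** *If $N=N_A(\mu/2)$, then $s(8N+4,0)\le3N$.*

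*Proof:* Put $m=2N+1$. We claim that at most $2N$ columns have norm greater than $\mu\sqrt m$. Suppose that $m$ columns do, and let $y$ be uniformly distributed on the unit sphere of their span, which has dimension $q\le m$.

For a unit vector $e$ in this span, $\Pr(|(e,y)|\le x)\le x\sqrt q$. This is immediate for $q\le2$, while for $q\ge3$ the density of $(e,y)$ is at most $\sqrt{q/(2\pi)}$. Each of the $m$ columns therefore satisfies $|(a_\gamma,y)|>\mu/2$ with probability at least $1/2$. Some $y$ then satisfies at least $m/2>N$ of these inequalities, contradicting (2).

Every other column has $\|a_\gamma\|/\sqrt{4m}\le\mu/2$. It can be counted in $s(4m,0)$ only if $|(a_\gamma,y_*)|>\mu/2$, which holds for at most $N$ indices. ∎

Thus $44N+17$ steps suffice if $N$ is known. For strongly correlated columns, $N$ may be much larger than the number of variables relevant to the given data. We now construct a potential that competes with every ellipsoid in (9).

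Let $\mathcal P$ be the set of positive invertible operators $\Sigma$ on $\mathcal G$ for which $\Sigma-I$ has finite rank. Traces and determinants below are consequently finite-dimensional. We write $(v\otimes u)x=(u,x)v$. For $\Sigma\in\mathcal P$, $u\in\mathbb R$ and $t\ge0$, set

$$D(\Sigma)=\operatorname{tr}(\Sigma-I)-\log\det\Sigma,\qquad \psi(u,t)=\max_{0\le p\le1}\{pu+p(1-p)t\}. \tag{11}$$

Both functions are nonnegative. The function $\psi$ is jointly convex and nondecreasing in each variable. It vanishes when $u+t\le0$, and $\psi(1,1)=1$.

Starting from $M_0=I$, associate with the successive cuts the quantities

$$\begin{gathered}\omega_i=\|b_i\|_{M_{i-1}^{-1}},\qquad c_i=\frac{b_i}{\omega_i},\qquad M_i=M_{i-1}+\frac1{32}\,c_i\otimes c_i,\\ u_i(y)=1+\sqrt n\,\frac{(b_i,y)-\mu}{\omega_i}.\end{gathered} \tag{12}$$

The potential after $m$ cuts is $h(y)=\inf_{\Sigma\in\mathcal P}H(y,\Sigma)$, where

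$$H(y,\Sigma)=n\|y\|^2+D(\Sigma)+\sum_{i=1}^m\psi\bigl(u_i(y),\|c_i\|_\Sigma\bigr). \tag{13}$$

The function $H$ is jointly convex in $y$ and $\Sigma^{1/2}$, so $h$ is finite and convex. Clearly $h^+\ge h$, and $h=n\|\cdot\|^2$ when $m=0$.

For both potentials, (6) is a finite-dimensional convex problem. Indeed, let $V$ be the span of $g$ and the columns already computed. Projecting $y$ onto $V$ preserves the objective and admissibility. In (13), replacing $\Sigma$ by its compression to $V$, extended by the identity, preserves each $\|c_i\|_\Sigma$. It does not increase $D$, by Fischer's determinant inequality [14] and the nonnegativity of $D$ on the complementary block. By compactness in $V$, the maximum in (6) is attained whenever an admissible point exists.

To verify (7), we need a companion to the convexity of $\psi$.

**Lemma 3.** *For $u,\Delta\in\mathbb R$ and $t',t''\ge0$,*

$$\psi\Bigl(u,\sqrt{t't''+\Delta^2}\Bigr)\le\tfrac12\bigl[\psi(u+\Delta,t')+\psi(u-\Delta,t'')\bigr].$$

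*Proof:* Write $\Delta=\rho\sin\theta$ and $\sqrt{t't''}=\rho\cos\theta$, with $\rho\ge0$ and $|\theta|\le\pi/2$. Given $p\in[0,1]$, put $q=p(1-p)\sin\theta$, so that $p\pm q\in[0,1]$. Use $p+q$ and $p-q$ in the two maxima on the right. By the arithmetic-geometric mean inequality, the right-hand side is at least

$$pu+q\Delta+\sqrt{(p^2-q^2)\bigl((1-p)^2-q^2\bigr)\,t't''}.$$

Moreover,

$$\begin{aligned}(p^2-q^2)\bigl((1-p)^2-q^2\bigr)&=p^2(1-p)^2\bigl(1-(1-p)^2\sin^2\theta\bigr)\bigl(1-p^2\sin^2\theta\bigr)\\&\ge p^2(1-p)^2\cos^2\theta.\end{aligned}$$

The right-hand side is therefore at least $pu+p(1-p)\rho$. Maximising over $p$ concludes the proof. ∎

**Proposition 3.** *The potential defined by (13) satisfies (7) with $\delta=1/16$.*

*Proof:* Fix $\Sigma',\Sigma''\in\mathcal P$ and put

$$\bar y=\frac{y'+y''}2,\qquad v=\frac{\sqrt n}2(y'-y''),\qquad\bar H=\frac{H(y',\Sigma')+H(y'',\Sigma'')}2.$$

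Let $c$ and $u$ be the quantities (12) for the new cut. Set $t'=\|c\|_{\Sigma'}$, $t''=\|c\|_{\Sigma''}$ and $\Delta=(c,v)$. Since $u(y')\ge1$, we have $u(y'')\ge1-2|\Delta|$. It suffices to prove

$$h(\bar y)\le\bar H+\tfrac12\psi(u(y''),t'')-\tfrac1{16}, \tag{14}$$

and then take the infimum over $\Sigma'$ and $\Sigma''$.

Simultaneous diagonalisation gives $\Sigma'=R\Lambda R^*$ and $\Sigma''=R\Lambda^{-1}R^*$. Here $R$ is invertible, $\Lambda$ is diagonal with entries $\lambda_j>0$, and both equal the identity on the orthogonal complement of a finite-dimensional invariant subspace. Define

$$G=RR^*,\qquad F=R\Bigl(\frac{\Lambda^{1/2}+\Lambda^{-1/2}}2\Bigr)^2R^*.$$

Then $G\preceq F\preceq(\Sigma'+\Sigma'')/2$ and $(\det G)^2=\det\Sigma'\det\Sigma''$. The Cauchy–Schwarz and triangle inequalities give, for every $x$,

$$\|x\|_G^2\le\|x\|_{\Sigma'}\|x\|_{\Sigma''},\qquad\|x\|_F\le\tfrac12\bigl(\|x\|_{\Sigma'}+\|x\|_{\Sigma''}\bigr).$$

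We first evaluate $H$ at $(\bar y,G+v\otimes v)$. The values of $u_i$ at $y'$ and $y''$ are $u_i(\bar y)\pm(c_i,v)$, so Lemma 3 bounds each term of the sum in (13) by its average at the two endpoints. The added trace $\|v\|^2$ is compensated by the identity

$$n\|\bar y\|^2+\|v\|^2=\tfrac n2\bigl(\|y'\|^2+\|y''\|^2\bigr).$$

The determinant of $G$ is multiplied by $1+\|v\|_{G^{-1}}^2$. Since $\Delta^2\le\|c\|_G^2\|v\|_{G^{-1}}^2\le t't''\|v\|_{G^{-1}}^2$, we obtain

$$h(\bar y)\le\bar H-\log\Bigl(1+\frac{\Delta^2}{t't''}\Bigr). \tag{15}$$

Evaluating $H$ at $(\bar y,F)$ instead, and using the convexity and monotonicity of $\psi$, gives

$$h(\bar y)\le\bar H-\sum_j\log\frac{(1+\lambda_j)^2}{4\lambda_j}. \tag{16}$$

Every term of this sum is nonnegative. There are now three cases.

- If $t'>2t''$, then some $\lambda_j>2$. The decrease in (16) is at least $\log(9/8)>1/16$.
- If $t'\le2t''$ and $|\Delta|\ge2t''/5$, the decrease in (15) is at least $\log(27/25)>1/16$.
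- If $|\Delta|<2t''/5$, then $u(y'')\ge1-4t''/5$. Taking $p=1/5$ in (11) gives $\psi(u(y''),t'')\ge1/5$, while (15) gives $h(\bar y)\le\bar H$.

Inequality (14) holds in each case. ∎

It remains to estimate the potential at the dual solution.

**Proposition 4.** *Let $Q\succeq0$ have finite rank and let $0<\nu\le n/8$. After $m$ cuts, the potential defined by (13) satisfies*

$$h(y_*)\le n+\frac m{32}+s(\nu,Q)+66\log\det(I+Q).$$

*Proof:* Take $\Sigma=M_m^{-1}$ in (13). Since $\|c_i\|_{M_{i-1}^{-1}}=1$, each update multiplies $\det M_{i-1}$ by $33/32$. Together with $\Sigma\preceq I$, this gives $D(\Sigma)\le m/32$.

We also have $\|c_i\|_\Sigma\le1$ and $u_i(y_*)\le1$. Thus the $i$th term of the sum is at most $1$. It vanishes unless $u_i(y_*)>-1$, that is, unless

$$(b_i,y_*)+2\omega_i/\sqrt n>\mu.$$

If in addition $\omega_i^2\le2\|b_i\|_{(I+Q)^{-1}}^2$, the corresponding index is counted in $s(\nu,Q)$, because $n\ge8\nu$.

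To count the cuts with $\omega_i^2>2\|b_i\|_{(I+Q)^{-1}}^2$, consider

$$P_i=\log\det(M_i+Q)-\log\det M_i\ge0.$$

The rank-one determinant formula gives

$$P_{i-1}-P_i=\log\frac{33}{32+\|c_i\|_{(M_{i-1}+Q)^{-1}}^2}\ge0.$$

For each of these cuts, $M_{i-1}\succeq I$ implies that the squared norm in the denominator is less than $1/2$. The decrease is then at least $\log(66/65)\ge1/66$. Since $P_0=\log\det(I+Q)$, there are at most $66\log\det(I+Q)$ such cuts. ∎

The final algorithm has no parameter to tune. It runs the scheme with the potential (13) and $\delta=1/16$ for $n=1,2,4,\dots$, starting afresh each time and allowing at most $65n$ steps per run.

**Theorem 1.** *For every bounded $A$, every $g\in\mathcal G$ and every $\mu>0$, the algorithm returns an exact minimiser of $\Phi_\mu$ and an exact dual solution. Its cost is at most*

$$C\inf_{\nu\ge1,\ Q}\bigl\{\nu+s(\nu,Q)+\log\det(I+Q)\bigr\}\ \le\ C'\bigl(1+N_A(\mu/2)\bigr). \tag{17}$$

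*Here $C,C'$ are absolute constants, $Q$ ranges over the positive semidefinite operators of finite rank, and $s$ may be evaluated at any dual solution.*

*Proof:* Fix $\nu\ge1$ and $Q$ with $s(\nu,Q)<\infty$, and put

$$n_0=\max\{8\nu,\ s(\nu,Q)+66\log\det(I+Q)\}.$$

If a run with $n\ge n_0$ reaches step $k=65n$, Proposition 4 gives $h_k(y_*)\le2n+k/32<k/16$. By Propositions 1 and 3, it stops there. The last run therefore has $n<2n_0$, and all the runs together take fewer than $260n_0$ steps. The point of $K$ at which $\ell_k$ was attained is a dual solution.

This proves the first bound. The second follows from Lemma 2 with $Q=0$. ∎

The freedom in $Q$ shows that rapid decay of the singular values helps the algorithm.

**Corollary 1.** *Let $A$ be compact, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. For $0<t<\mu$, let $s_t=\#\{\gamma:|(a_\gamma,y_*)|>\mu-t\}$. Simultaneously for all such $t$ and all $\nu\ge1$, the cost is at most*

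$$C\Bigl(\nu+s_t+\sum_i\log_+\frac{\sigma_i}{t\sqrt\nu}\Bigr). \tag{18}$$

*If $\sigma_i\le Le^{-\beta i}$ with $\beta>0$, it is at most $C\bigl(1+s_t+\beta^{-1}\log_+^2(L/t)\bigr)$.*

*Proof:* Let $e_i$ be the left singular vectors and take

$$Q=\sum_i\Bigl(\frac{\sigma_i^2}{\nu t^2}-1\Bigr)_+e_i\otimes e_i.$$

Then $a_\gamma\otimes a_\gamma\preceq AA^*\preceq\nu t^2(I+Q)$, whence $\|a_\gamma\|_{(I+Q)^{-1}}\le t\sqrt\nu$. Thus $s(\nu,Q)\le s_t$, and (17) gives (18). For the last assertion take $\nu=1$. ∎

Because $A^*y_*$ has square-summable coefficients, $s_t$ equals the number of active column constraints for all sufficiently small $t$.

**Remark 1.** The subproblems need not be optimised exactly. Suppose that $y_k$ is admissible in (6) and within $\eta$ of the maximum. The induction in Proposition 1 then proves (8) with $\ell_k+k\eta$ in place of $\ell_k$. For the potential (10), we have $h_k\le n+k$ on $K_{W_k}$. Once $k\ge4(n+s(n,0))+1$, we may therefore take $\theta=1/(4(n+k))$ in that proof, obtaining

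$$\Phi_\mu(f_{W_k})-\min\Phi_\mu\le4k(n+k)\eta.$$

Higher accuracy thus requires more accurate subproblem solutions, but leaves the bound on the number of applications unchanged.

### 2.3. Lower bounds

We now consider arbitrary algorithms. Each *query*, meaning a vector to which the operator or its adjoint is applied, may depend measurably on the previous answers and on a random seed. The same holds for the output. We use the Gaussian conditioning technique familiar from matrix-vector lower bounds such as [3].

**Proposition 5.** *Fix an algorithm and $g\in\mathbb R^m\setminus\{0\}$. For Lebesgue-almost every $m\times d$ matrix $B$, the following holds with probability one. If the algorithm returns $f$ at cost $T$, then*

*(i) $Bf=g$ implies $T\ge m-1$;*

*(ii) if $f$ minimises $\|Bf-g\|+\mu\|f\|_1$, then $T\ge\min\{m,\#\operatorname{supp}f\}-2$.*

*Proof:* By Fubini's theorem, we may fix the seed and take $B$ with independent standard Gaussian entries. Append the two queries that compute $Bf$ and $B^*(g-Bf)$.

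Let $U_k$ and $V_k$ be the spans of the vectors submitted to $B$ and $B^*$, respectively, in the first $k$ queries. Thus $\dim U_k+\dim V_k\le k$. Conditionally on the answers, the block of $B$ from $U_k^\perp$ to $V_k^\perp$ is standard Gaussian and the other blocks are known. This follows by induction, since each informative query reveals one column or one row of that block, in orthonormal bases determined by the past.

Consider a new query $u$ to $B$, which we may take to be a unit vector orthogonal to $U_k$. Conditionally on the past, $Bu$ has a density on an affine space of dimension $m-\dim V_k$. If $g\in BU_{k+1}\setminus BU_k$, then $Bu$ lies in the known space $\operatorname{span}(g,BU_k)$, of dimension at most $\dim U_k+1$. This has probability zero when $k+1<m$. Hence, almost surely, $g\notin BU_k$ for all $k<m$. Since $f\in U_{T+1}$, assertion (i) follows.

Next fix a nonempty index set $J$ and $\epsilon\in\{\pm1\}^J$, and let $P_J$ denote restriction to $J$. For a unit query $v\perp V_k$, the vector $P_JB^*v$ has a conditional density on an affine space of dimension at least $|J|-\dim U_k$. The same argument shows that almost surely $\epsilon\notin P_JB^*V_k$ for all $k<|J|$. This holds simultaneously for the finitely many pairs $(J,\epsilon)$.

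If a minimiser has support $J$ and residual $r=g-Bf\ne0$, then $P_JB^*r=\mu\|r\|\operatorname{sign}(P_Jf)$. Since $r\in V_{T+2}$, we get $T+2\ge|J|$. The case $r=0$ is covered by (i). ∎

For a class $\mathcal A$ of operators, let $\operatorname{cost}(\mathcal A,\mu)$ be the smallest worst-case cost of computing an exact minimiser of (1). The worst case is taken over $A\in\mathcal A$, all data and all weights $w_\gamma\ge1$. Let $\mathcal A(L,p)$ be the class of operators on $\ell^2$ such that

$$\|Af\|^2\le L^2\sum_{j\ge1}j^{-2p}f_j^2\qquad\text{for all }f.$$

For $p=0$ this is the class $\|A\|\le L$. For $p>0$ it expresses smoothing, for instance in a wavelet basis ordered by scale.

**Theorem 2.** *(i) Let $A$ be injective, let $0<\eta\le\mu/6$, and put $\mathcal A=\{A':\|A'-A\|\le\eta\}$. Then*

$$N_A(\mu)-1\ \le\ \operatorname{cost}(\mathcal A,\mu)\ \le\ C\bigl(1+N_A(\mu/3)\bigr). \tag{19}$$

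*(ii) For $p\ge0$ and $L\ge\mu$,*

$$(L/\mu)^{2/(2p+1)}-2\ \le\ \operatorname{cost}(\mathcal A(L,p),\mu)\ \le\ C\,(L/\mu)^{2/(2p+1)}. \tag{20}$$

*The algorithm of Theorem 1 attains all these upper bounds. The lower bounds hold even for randomised algorithms required to succeed only with positive probability, and the one in (20) holds with unit weights.*

*Proof:* (i) For $A'\in\mathcal A$, we have $N_{A'}(\mu/2)\le N_A(\mu/2-\eta)\le N_A(\mu/3)$. The upper bound follows from Theorem 1.

For the lower bound, assume $m=N_A(\mu)\ge1$. Choose $y$ with $\|y\|<1$ and a set $J$ of $m$ indices with $|(a_\gamma,y)|>\mu$. Let $\mathcal F_0=\operatorname{span}\{\varphi_\gamma:\gamma\in J\}$ and $\mathcal G_0=A\mathcal F_0$. The restriction $B_0:\mathcal F_0\to\mathcal G_0$ of $A$ is invertible. After projecting, we may assume $y\in\mathcal G_0$. Put

$$z=B_0^*y,\qquad g=B_0\operatorname{sign}(z),\qquad w_\gamma=\begin{cases}|z_\gamma|/\mu,&\gamma\in J,\\ 1+\|A\|/\mu,&\gamma\notin J.\end{cases}$$

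For $B:\mathcal F_0\to\mathcal G_0$, let $A_B$ equal $B$ on $\mathcal F_0$ and $A$ on $\mathcal F_0^\perp$. For all $B$ in a sufficiently small open neighbourhood of $B_0$, we have $A_B\in\mathcal A$, the vector $y_B=(B^*)^{-1}z$ has norm less than $1$, and $f_B=B^{-1}g$ has the signs of $z$.

For the operator $A_B$, it follows that $(g,y_B)=(f_B,z)=\Phi_\mu(f_B)$. The weighted form of (5) now gives

$$\Phi_\mu(f)-\Phi_\mu(f_B)\ge(1-\|y_B\|)\,\|A_Bf-g\|+\mu\sum_{\gamma\notin J}|f_\gamma|. \tag{21}$$

Hence $f_B$ is the only minimiser. An application of $A_B$ or its adjoint can be simulated with one application of $B$ or $B^*$. By Proposition 5(i), computing $f_B$ takes at least $m-1$ applications for almost every such $B$.

(ii) Any $A\in\mathcal A(L,p)$ is $\operatorname{diag}(Lj^{-p})$ followed by a contraction. Therefore $\sum_jj^{2p}(a_j,y)^2\le L^2$ when $\|y\|\le1$. With $N=N_A(\mu/2)$, this yields

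$$\frac{\mu^2}4\,\frac{N^{2p+1}}{2p+1}\le L^2,$$

so $N\le6(L/\mu)^{2/(2p+1)}$. Theorem 1 gives the upper bound.

For the lower bound, take any positive integer $m<(L/\mu)^{2/(2p+1)}$. Repeat the construction in (i) with $B_0=\theta L\operatorname{diag}(j^{-p})_{j\le m}$, all other columns zero, $z=(\mu,\dots,\mu)$ and unit weights. For $\theta<1$ sufficiently close to $1$,

$$\|(B_0^*)^{-1}z\|^2\le\frac{\mu^2m^{2p+1}}{\theta^2L^2}<1.$$

All nearby $A_B$ belong to $\mathcal A(L,p)$ and satisfy (21). The cost is again at least $m-1$. ∎

These lower bounds use exactness. We finally show, with a resisting oracle in the manner of Nemirovsky [22], that polynomial accuracy is already as expensive. By rescaling, it suffices to consider $L=1$.

**Proposition 6.** *Suppose that $2T+3\le1/(4\mu^2)$. For every deterministic algorithm of cost at most $T$, there are a matrix $A$ with $\|A\|\le1$ and data $g\neq0$ for which its output satisfies $\Phi_\mu(f)\ge(1+8\mu^3)\min\Phi_\mu$.*

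*Proof:* We may assume that exactly $T$ queries are made. Put $q=T+1$, $d=2q+1$ and $\mathbf 1=(1,\dots,1)\in\mathbb R^d$. For orthonormal families $u_1,\dots,u_q$ and $v_0,\dots,v_{q-1}$ in $\mathbf 1^\perp$, and with $v_q=0$, set

$$A=\frac{\mathbf 1\otimes\mathbf 1}d+\frac12\sum_{i=1}^q(v_{i-1}+v_i)\otimes u_i,\qquad g=\mathbf 1+\frac{v_0}{2\sqrt q}.$$

Then $\|A\|\le1$. The vector $f_*=\mathbf 1+q^{-1/2}\sum_i(-1)^{i-1}u_i$ is nonnegative and satisfies $Af_*=g$ and $\|f_*\|_1=d$. The vector $y_*=\mu\mathbf 1$ belongs to $K$, has norm at most $1/2$, and satisfies $(g,y_*)=\mu d$. By (5),

$$\min\Phi_\mu=\mu d,\qquad\Phi_\mu(f)-\mu d\ge\tfrac12\|Af-g\|.$$

Fix $v_0$ in advance. On receiving query $i$, choose $u_i$ and $v_i$ to extend their families and to be orthogonal to all queries so far, including the current one. At the end, choose $u_q$ orthogonal also to the output $f$. Each choice involves at most $2q<d$ linear constraints. Each answer depends only on vectors already chosen, so all answers agree with the final matrix.

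Let $z=\sum_{i=0}^{q-1}(-1)^iv_i$. Then $(Af,z)=0$, $(g,z)=1/(2\sqrt q)$ and $\|z\|=\sqrt q$. Hence $\|Af-g\|\ge1/(2q)\ge1/d$. The relative error is at least $1/(2\mu d^2)\ge8\mu^3$. ∎

## 3. Extension to the group square-root Lasso

Partition $\Gamma$ into groups of at most $r$ indices. Let $f^{(j)}$ be the part of $f$ in group $j$, and let $A_j$ be the corresponding restriction of $A$. The group square-root Lasso [4] minimises

$$\Phi_\mu^{\rm G}(f)=\|Af-g\|+\mu\sum_j\|f^{(j)}\|. \tag{22}$$

The dual constraints become $\|A_j^*y\|\le\mu$, and $W$ is now a set of groups. Define

$$N_A^{\rm G}(t)=\max_{\|y\|\le1}\#\{j:\|A_j^*y\|>t\}\le\frac{\|A\|^2}{t^2}.$$

Let $s^{\rm G}(\nu,Q)$ count the groups whose constraint is violated somewhere on the ellipsoid $\nu\|y-y_*\|_{I+Q}^2\le1$.

Only item 2 of the scheme changes. If $\|A_j^*y_k\|>\mu$, we compute the columns of $A_j$, add $j$ to the working set, and use the cut

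$$b=\frac{A_jA_j^*y_k}{\|A_j^*y_k\|}. \tag{23}$$

**Theorem 3.** *The modified algorithm returns an exact minimiser of (22). Its number of steps satisfies (17), with $s^{\rm G}$ and $N_A^{\rm G}$ in place of $s$ and $N_A$. Each step applies $A^*$ at most once and $A$ at most $r$ times.*

*For operators on $\ell^2$ with $\|A\|\le L$, groups of size $r$ and $L\ge\mu$, the optimal worst-case cost lies between $r(L^2/\mu^2-1)-1$ and $CrL^2/\mu^2$.*

*Proof:* Lemma 1 holds with block norms in (5). The cut (23) satisfies $(b,y_k)>\mu$ and $(b,y)\le\|A_j^*y\|$ for all $y$. In particular, $(b,y_*)\le\mu$. Propositions 1 and 3 therefore apply unchanged.

If $(b,y_*)+\nu^{-1/2}\|b\|_{(I+Q)^{-1}}>\mu$, then group $j$ is counted in $s^{\rm G}(\nu,Q)$. No group is selected twice, so Proposition 4 holds with $s^{\rm G}$.

In Lemma 2, replace $\|a_\gamma\|$ by $\|A_j\|$. Applying the random-vector argument to one vector $A_jx_j$ per group, with $\|x_j\|=1$ and $\|A_jx_j\|=\|A_j\|$, gives the same conclusion. The proof of Theorem 1 now yields the upper bounds.

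For the lower bound, take a positive integer $m<L^2/\mu^2$ and $\theta<1$ with $\theta L>\mu\sqrt m$. Let $A$ act on the first $m$ groups as an $rm\times rm$ matrix $B$ close to $\theta LI$, and let it vanish on the others. Fix $g\in\mathbb R^{rm}\setminus\{0\}$ and put $f_B=B^{-1}g$.

Choose $z\in\mathbb R^{rm}$ with $\|z^{(j)}\|=\mu$ and $(z^{(j)},f_B^{(j)})=\mu\|f_B^{(j)}\|$. Then $\|(B^*)^{-1}z\|<1$, and the block form of (21) shows that $f_B$ is the unique minimiser. Proposition 5(i) gives a cost of at least $rm-1$. ∎

## 4. Concluding remarks

Scale invariance, which motivated the study of (1) in [2], has a strong computational consequence. The dual solution lies in the unit ball whatever the data, so only a bounded number of variables can be nearly active. Theorem 1 shows that an exact minimiser can be found at a cost proportional to this bound. The Lasso with a fixed parameter has no such uniform sparsity bound, as the case $A=I$ shows. Zero residuals and infinite dimension, the two cases left unresolved for SQRT-ISTA in [2], need no separate treatment here.

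Our results count applications of the operator. A step is more elaborate than a thresholding step, since it requires storing the selected columns and solving convex problems in their span. For the potential (10), these are second-order cone programmes. We have not optimised the constants or carried out numerical comparisons.

Two questions remain. The bounds in (19) have the same order when $N_A(\mu)$ and $N_A(\mu/3)$ are comparable, and we do not know the sharp cost, for an algorithm with no prior knowledge of $A$, when $N_A$ varies abruptly. For fixed data, Proposition 5 shows that the support size, up to the dimension of the data space, is generically unavoidable. We do not claim that the other terms in (17) are necessary for every instance.
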